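\documentclass[letterpaper, 10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bH}{\bm{H}}
\newcommand{\calF}{\mathcal{F}_{\alpha,\beta}}
\newcommand{\xa}{x^{\mathrm{a}}}
\newcommand{\xb}{x^{\mathrm{b}}}
\newcommand{\fa}{f_{\mathrm{a}}}
\newcommand{\fb}{f_{\mathrm{b}}}
\newcommand{\Rinv}{R_{\mathrm{inv}}}

\title{\bf The Exact Stability Radius of Decentralized Gradient Descent\\ in Open Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
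We consider decentralized gradient descent (DGD) with $n$ agents whose functions may be replaced at every iteration. The functions are smooth and strongly convex with condition number $\kappa$, and their minimizers lie in the unit ball. Hendrickx and Rabbat found an invariant ball of radius of order $\sqrt{n\kappa\kappa_\rho}$, where $\kappa_\rho\ge\kappa$ grows linearly with the weight $\rho$ of the interconnection. We replace this radius by a closed-form expression that holds for every step size for which DGD is stable, and that is attained on complete, circulant and regular bipartite networks in dimension at least three. For their step sizes it is at most $\sqrt{n(\kappa+1)/2}$, whatever the value of $\rho$. For every connected network we find the squared worst-case radius up to a term bounded in $\kappa$; it is governed by a problem of max-cut type. We also find the smallest invariant bound on individual agents, and show that bounds independent of $n$ fail beyond a second step-size threshold. Finally, the largest displacement of the global minimizer caused by one replacement is shown to be asymptotic to $\sqrt\kappa\,(1-\sqrt{n/(n+\kappa)})$ for large $\kappa$, uniformly in $n$.
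\end{abstract}

\section{Introduction}

In consensus optimization, $n$ agents linked by a network cooperate to solve
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{x\in\R^d}\quad f(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is known only to agent $i$. The basic method for this problem is decentralized gradient descent (DGD)~\cite{NO09}. Its behavior for fixed functions is well understood. It is gradient descent on a penalized objective~\cite{YLY}, and it is a contraction for smooth strongly convex functions and suitable steps~\cite{LM}.

In an open system, agents come and go, and the functions change abruptly. Hendrickx and Rabbat~\cite{HR} model this by letting every $f_i$ be replaced at every iteration by any $\alpha$-strongly convex, $\beta$-smooth function with minimizer in the unit ball. Let $\kappa=\beta/\alpha$, let $\rho$ be the penalty weight and let $\lambda_n$ be the largest Laplacian eigenvalue. Their main result~\cite[Thm.~4]{HR} is that, for step sizes $\eta\le1/(\beta+\rho\lambda_n)$, the stacked state cannot leave the ball of radius
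\begin{equation}\label{eq:HR}
\Big(1+\sqrt{2\max(\kappa_\rho,3)}\Big)\sqrt n\,(1+\sqrt\kappa),\qquad \kappa_\rho=\frac{\beta+\rho\lambda_n}{\alpha}.
\end{equation}
Accurate solutions require a large $\rho$, so they pointed to a possible trade-off between accuracy and stability. They also bounded the norm of the minimizer of $f$, and its displacement when one function is replaced.

Of these questions, the location of the minimizer has since been settled. Zamani, Glineur and Hendrickx~\cite{ZGH} obtained the tight bound $(\kappa+1)/(2\sqrt\kappa)$; see also~\cite{KS}. Ul Abrar, Michelusi and Larsson~\cite{AML} bound the fixed points of DGD by $\sqrt{n\kappa}$ and study how the iterates track them when the objectives are weighted averages of past losses. Other algorithms for open systems are analyzed in~\cite{MVHPF,DBFJ}. We are not aware of a sharp form of~\eqref{eq:HR}.

This paper determines how far the iterates can be driven. Our main result, Theorem~\ref{thm:main}, gives the best radius that can be stated in terms of $n,\alpha,\beta,\rho,\lambda_n$ and $\eta$. It covers all $\eta<2/(\beta+\rho\lambda_n)$, which is the exact range of stability. In the range of~\cite{HR} it is smaller than~\eqref{eq:HR} by a factor of at least $2\sqrt{\kappa_\rho}$, and it rules out the trade-off. Theorem~\ref{thm:network} gives the exact leading term in $\kappa$ for each individual network. Theorem~\ref{thm:agent} gives sharp bounds on single agents, and allows directed links, arrivals and departures. Before these results, Theorem~\ref{thm:change} identifies how the influence of one agent on the minimizer decays with $n$, a question left open in~\cite[Sec.~IV]{HR}.

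\section{Problem formulation and notation}

We write $\norm\cdot$ for the Euclidean norm and the induced matrix norm, $B(0,R)$ for the closed ball of radius $R$, and $(t)_+=\max(t,0)$. A bold vector such as $\bx\in\R^{nd}$ stacks blocks $x_1,\dots,x_n\in\R^d$. An $n\times n$ matrix $M$ acts on such vectors as $M\otimes I_d$. Throughout, $n\ge2$, $d\ge2$ and $0<\alpha<\beta$.

\subsection{Objective functions}

\begin{assumption}
Every local function belongs to the class $\calF$ of $\alpha$-strongly convex, $\beta$-smooth functions on $\R^d$ whose minimizer lies in $B(0,1)$.
\end{assumption}

We use the constants
\[
m=\frac{\alpha+\beta}2,\quad q=\frac{\kappa-1}{\kappa+1},\quad \mu=1-q^2,\quad
\nu=\frac{\alpha\beta}{\alpha+\beta}=\frac{m\mu}2,\quad r_0=\frac1{\sqrt\mu}=\frac{\kappa+1}{2\sqrt\kappa},
\]
so that $\alpha=m(1-q)$ and $\beta=m(1+q)$. We also use the quadratic form
\[
S(g,X)=(\alpha+\beta)\,g^\T X-\norm g^2-\alpha\beta\norm X^2=m^2q^2\norm X^2-\norm{g-mX}^2 .
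\]
The next lemma is known; see~\cite[Lemma~2.2]{ZGH} and, for the matrix form,~\cite{LM}.

\begin{lemma}\label{lem:interp}
For vectors $x,z,g$, the following are equivalent:
\begin{enumerate}
\item[(i)] some $\alpha$-strongly convex, $\beta$-smooth function with minimizer $z$ has gradient $g$ at $x$;
\item[(ii)] $S(g,x-z)\ge0$;
\item[(iii)] $g=H(x-z)$ for a symmetric $H$ with spectrum in $[\alpha,\beta]$.
\end{enumerate}
The function in (i) can be taken quadratic.
\end{lemma}

\begin{proof}
That (i) implies (ii) is the standard inequality~\cite[Thm.~2.1.12]{Nes}. Assume (ii) and let $X=x-z$. If $X=0$, then $g=0$ and (iii) holds. Otherwise take $H=mI+(\norm{g-mX}/\norm X)U$, where the symmetric orthogonal matrix $U$ aligns $X$ with $g-mX$. Given (iii), the function $y\mapsto\frac12(y-z)^\T H(y-z)$ satisfies (i).
\end{proof}

\subsection{Communication graph}

\begin{assumption}
The weights $a_{i,j}=a_{j,i}\ge0$ define a connected graph.
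\end{assumption}

Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its largest weighted degree is $\Delta=\max_iL_{i,i}\le\lambda_n$. We call the network \emph{extremal} if there are unit vectors $v_1,\dots,v_n\in\R^{d-1}$ such that
\begin{equation}\label{eq:extremal}
\textstyle\sum_jL_{i,j}v_j=\lambda_nv_i\qquad\text{for all }i.
\end{equation}
Regular bipartite networks are extremal: take $v_i=\pm v$ according to the side of $i$. For $d\ge3$, so are all circulant networks, including rings and complete graphs with equal weights: take $v_j=(\cos(2\pi\ell j/n),\sin(2\pi\ell j/n))$ for a frequency $\ell$ with eigenvalue $\lambda_n$.

\subsection{Decentralized gradient descent}

For $\eta,\rho>0$ and an arbitrary sequence $f_i^k\in\calF$, the iteration of~\cite{HR} is
\begin{equation}\label{eq:dgd}
x_i^{k+1}=x_i^k-\eta\Big(\nabla f_i^k(x_i^k)+\rho\sum_ja_{i,j}(x_i^k-x_j^k)\Big).
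\end{equation}
Let $W=I-\eta\rho L$. By Lemma~\ref{lem:interp}, each step reads $\bx^{k+1}=T(\bx^k)$ for some affine map
\begin{equation}\label{eq:T}
T(\bx)=W\bx-\eta\bH(\bx-\bz),
\end{equation}
where $\norm{z_i}\le1$ and $\bH$ is symmetric and block diagonal with spectrum in $[\alpha,\beta]$. We call these maps \emph{admissible}. Each is the DGD step for some quadratic functions in $\calF$. Their Lipschitz constants are at most
\[
\sigma=\max\big(|1-\eta\alpha|,\ |1-\eta(\beta+\rho\lambda_n)|\big),
\]
and $\sigma<1$ when $\eta(\beta+\rho\lambda_n)<2$.

We measure stability in two ways. The quantity bounded in~\cite{HR} is $\Rinv$, the infimum of the radii $R$ such that every admissible map sends $B(0,R)\subset\R^{nd}$ into itself. The second is $R_\infty$, the supremum of $\limsup_k\norm{\bx^k}$ over all trajectories with $\bx^0=0$. Clearly $R_\infty\le\Rinv$. If $\sigma<1$, a periodic trajectory attracts every trajectory driven by the same admissible maps. Hence
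\begin{equation}\label{eq:periodic}
\norm\bx\le R_\infty\le\Rinv\qquad\text{for every point $\bx$ of a periodic trajectory.}
\end{equation}

\section{Location of the minimizers}

Expanding both sides verifies the identity
\begin{equation}\label{eq:identity}
\frac{S(g,x-z)}{m^2}=q^2\Big(\norm z^2+\frac2m\,g^\T x-\mu\norm x^2\Big)-\norm{\frac gm-\mu x+z}^2 .
\end{equation}
With Lemma~\ref{lem:interp} it gives, for every $f_i\in\calF$ and every $x$,
\begin{equation}\label{eq:radial}
\nabla f_i(x)^\T x\ge\nu\big(\norm x^2-r_0^2\big).
\end{equation}
Summing over $i$ shows that the minimizer of $f$ lies in $B(0,r_0)$. This is the bound of~\cite[Thm.~5.1]{ZGH}, and it is the natural benchmark for the iterates.

\section{Impact of a function change}

Let $f_1,\dots,f_{n-1},\fa,\fb\in\calF$ and $f^-=f_1+\dots+f_{n-1}$. Let $\xa$ and $\xb$ minimize $f^-+\fa$ and $f^-+\fb$, and let $\delta_{n,\kappa}$ be the supremum of $\norm{\xa-\xb}$ over all these choices. To leading order in $\kappa$, the bound of~\cite[Thm.~2]{HR} is $\min(4\sqrt\kappa,\,2\kappa/\sqrt{n-1},\,2\kappa^{3/2}/n)$, and~\cite{ZGH} improves its first term to $2r_0\sim\sqrt\kappa$. The following theorem is proved in the Appendix.

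\begin{theorem}\label{thm:change}
Let $s=\sqrt{(n-1)/(n+\kappa)}$ and $\Phi=\sqrt\kappa\,\big(1-\sqrt{n/(n+\kappa)}\big)$. Then
\[
\delta_{n,\kappa}\le\min\big(2r_0,\ 2(1-s)(r_0+2+1/s)\big).
\]
If $d\ge4$, then also $\delta_{n,\kappa}\ge(1-1/\kappa)^2\,\Phi$, and $\delta_{n,\kappa}=(1+O(\kappa^{-1/4}))\,\Phi$ as $\kappa\to\infty$, uniformly in $n\ge2$.
\end{theorem}

For example, when $n=\kappa$ is large the worst displacement is about $0.29\sqrt\kappa$, where the earlier bounds give $\sqrt\kappa$. When $n\gg\kappa\gg1$ it is about $\kappa^{3/2}/(2n)$.

\section{Stability of DGD}

Let $\theta_c=2(\kappa+1)/(\kappa+3)\in(1,2)$ and define
\begin{equation}\label{eq:r}
r(\theta)=\begin{cases}
\sqrt{1+\dfrac{(\kappa-1)^2}{4\kappa-2\theta(\kappa+1)}}&\text{if }0\le\theta\le\theta_c,\\[3mm]
\dfrac{\theta}{2-\theta}&\text{if }\theta_c\le\theta<2.
\end{cases}
\end{equation}
This function is continuous and increasing, with
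\[
r(0)=r_0,\qquad r(1)=\sqrt{(\kappa+1)/2},\qquad r(\theta_c)=(\kappa+1)/2 .
\]

\begin{theorem}\label{thm:main}
Suppose that $\eta(\beta+\rho\lambda_n)<2$, and let
\[
\theta=\frac{2\eta\beta}{2-\eta\rho\lambda_n}\in(0,2),\qquad R=\sqrt n\,r(\theta).
\]
\begin{enumerate}
\item[(i)] Every trajectory of~\eqref{eq:dgd} satisfies $(\norm{\bx^{k+1}}-R)_+\le\sigma\,(\norm{\bx^k}-R)_+$. Thus $B(0,R)$ is invariant and attracts all trajectories at a linear rate.
\item[(ii)] On an extremal network, $R_\infty=\Rinv=R$. On any network, $R_\infty\ge\sqrt n\,r(\eta\beta)$.
\end{enumerate}
If instead $\eta(\beta+\rho\lambda_n)\ge2$, then on any network some trajectory starting at $0$ is unbounded.
\end{theorem}

For $d\ge3$, complete graphs give extremal networks with any prescribed $n$ and $\lambda_n$. The radius $R$ therefore cannot be lowered for any value of the parameters.

Under the condition $\eta\le1/(\beta+\rho\lambda_n)$ of~\cite{HR} we have $\theta\le1$, so on every network
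\[
\sqrt n\,\frac{\kappa+1}{2\sqrt\kappa}\ \le\ R_\infty\ \le\ \Rinv\ \le\ \sqrt{\frac{n(\kappa+1)}2}.
\]
The two ends do not involve $\rho$, and their ratio is less than $\sqrt2$. For the step $\eta=1/(\beta+\rho\lambda_n)$ we get $\theta=2\beta/(2\beta+\rho\lambda_n)$. The radius $R$ then \emph{decreases} with $\rho$, and tends to the benchmark $\sqrt n\,r_0$. Raising $\rho$ to gain accuracy thus costs nothing in worst-case stability.

On networks that are not extremal, the radius depends on more than $\lambda_n$. The next result identifies this dependence for ill-conditioned functions.

\begin{theorem}\label{thm:network}
Fix the network, $d$, $\beta$, $\rho$ and $\eta$, with $\eta(\beta+\rho\lambda_n)<2$. Let
\[
Q=I+\eta\beta\big((2-\eta\beta)I-\eta\rho L\big)^{-1},\qquad
\Gamma=\max\Big\{\sum_{i,j}Q_{i,j}\,v_i^\T v_j:\ v_i\in\R^{d-1},\ \norm{v_i}=1\Big\}.
\]
Then, as $\kappa\to\infty$, both $R_\infty^2$ and $\Rinv^2$ equal $\kappa\Gamma/4+O(1)$.
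\end{theorem}

The maximization defining $\Gamma$ is a rank-constrained Grothendieck problem~\cite{BOV}. The matrix $Q$ is a strictly increasing function of $L$, with largest eigenvalue $2/(2-\theta)$. Hence $\Gamma\le2n/(2-\theta)$, with equality exactly for extremal networks. Since $r(\theta)^2\sim\kappa/(4-2\theta)$, any other network has $\Rinv<R$ for large $\kappa$. For $d=2$ the $v_i$ are signs, and expanding $Q$ for small $\rho$ gives
\[
\Gamma=\frac{2n}{2-\eta\beta}+\frac{4\eta^2\beta\rho}{(2-\eta\beta)^2}\,\mathrm{MaxCut}+O(\rho^2),
\]
where $\mathrm{MaxCut}$ is the largest weight of a cut of the network.

A bound on $\norm\bx$ still allows one agent to reach a distance of order $\sqrt n$. Our last result says for which step sizes a bound independent of $n$ holds. Its first part concerns a more general open system, with a finite set $V_k$ of agents present at time $k$. Each $i\in V_k\cap V_{k+1}$ performs the update
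\begin{equation}\label{eq:open}
x_i^{k+1}=\sum_{j\in V_k}w_{i,j}^kx_j^k-\eta_i^k\nabla f_i^k(x_i^k),\qquad w_{i,j}^k\ge0,\quad\sum_{j\in V_k}w_{i,j}^k=1 .
\end{equation}
These weights need not be symmetric or define a connected graph.

\begin{theorem}\label{thm:agent}\leavevmode
\begin{enumerate}
\item[(i)] In~\eqref{eq:open}, let $0\le\eta_i^k\beta\le\vartheta\,w_{i,i}^k$ for some $\vartheta\in(0,2)$, and let $R\ge r(\vartheta)$. If every agent is in $B(0,R)$ when it enters the system, then all agents remain in $B(0,R)$.
\item[(ii)] On any network, $B(0,R)^n$ is invariant for~\eqref{eq:dgd} if and only if
\[
\eta(\beta+2\rho\Delta)<2\qquad\text{and}\qquad R\ge r\Big(\frac{\eta\beta}{1-\eta\rho\Delta}\Big).
\]
\item[(iii)] Fix $0<\Delta<\Lambda$ and suppose that $\eta(\beta+2\rho\Delta)\ge2$. There are arbitrarily large networks with largest degree $\Delta$ and $\lambda_n\le\Lambda$ on which a trajectory of~\eqref{eq:dgd} from $\bx^0=0$ brings an agent to a distance $\Omega(\log n)$ from $0$. If $\eta(\beta+2\rho\Delta)>2$, the distance is $\Omega(n^\gamma)$ for some $\gamma>0$.
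\end{enumerate}
\end{theorem}

Since $\Delta\le\lambda_n$, for the step sizes of~\cite{HR} agents that all start in $B(0,\sqrt{(\kappa+1)/2})$ never leave it. On the other hand, if $\Lambda<2\Delta$, part (iii) applies to step sizes for which Theorem~\ref{thm:main} keeps the root mean square of the states bounded independently of $n$.

\subsection{Intermediate results on gradient descent}

As in~\cite{HR}, we first study one gradient step. There, the one-step bound is applied to the penalized objective, which brings in $\kappa_\rho$. We will apply it to the local functions only.

In this subsection $0<\theta<2$, $h=\theta/\beta$ and $r=r(\theta)$. Put $t=hm=\theta/(1+q)$ and $D=1-t\mu=1-t+tq^2$. Since $\theta_c=2/(2-q)$,
\begin{equation}\label{eq:cases}
\theta\le\theta_c\iff t(2+q-q^2)\le2\iff D(2-q)\ge q .
\end{equation}
When these conditions hold we have $t<1$, and~\eqref{eq:r} becomes
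\begin{equation}\label{eq:r2}
r^2=\frac{D}{(1-t)\mu}=\frac D{D-q^2},\qquad\text{so that}\qquad(1-t)r^2+t=\frac1\mu .
\end{equation}

\begin{proposition}\label{prop:step}
In any dimension, let $H$ be symmetric with spectrum in $[\alpha,\beta]$, and let $b>0$. If $\norm z\le b$ and $\norm x\le br$, then $x^+=x-hH(x-z)$ satisfies $\norm{x^+}\le br$.
\end{proposition}

\begin{proof}
By scaling, take $b=1$. Since $\norm{x^+}$ is convex in $(x,z)$, we may assume $\norm x=r$ and $\norm z=1$. Let $s=\norm{x-z}\le r+1$ and $N=\norm{(1-t)x+tz}$. From $\norm{H-mI}\le mq$ and a direct expansion we obtain
\begin{equation}\label{eq:Ns}
\norm{x^+}\le N+tqs,\qquad N^2+t(1-t)s^2=(1-t)r^2+t .
\end{equation}
If $\theta\le\theta_c$, the Cauchy--Schwarz inequality and~\eqref{eq:r2} give
\[
(N+tqs)^2\le\big(N^2+t(1-t)s^2\big)\Big(1+\frac{tq^2}{1-t}\Big)=\frac1\mu\cdot\frac D{1-t}=r^2 .
\]
Now let $\theta>\theta_c$, so that $r+1=2r/\theta$ and $t(r+1)=2r/(1+q)$. Use~\eqref{eq:Ns} to regard $\psi=N+tqs$ as a function of $s$. At $s=r+1$ we have $N=|t(r+1)-r|=r(1-q)/(1+q)$, and hence $\psi(r+1)=r$. It remains to check that $\psi$ is nondecreasing. This is clear if $t\ge1$. If $t<1$, then $\psi$ is concave, and by~\eqref{eq:cases}
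\[
\psi'(r+1)=tq-\frac{2(1-t)}{1-q}=\frac{t(2+q-q^2)-2}{1-q}>0 .\qedhere
\]
\end{proof}

This radius is attained by an oscillation between two points.

\begin{proposition}\label{prop:orbit}
Fix a unit vector $e\in\R^d$. There are scalars $c,u$ with $c^2+u^2=r^2$ such that, for every unit vector $v\perp e$, some quadratic $f_v\in\calF$ satisfies
\[
\nabla f_v(ce+uv)=\frac{2u}h\,v .
\]
\end{proposition}

\begin{proof}
We first find $x,z\in\R^2$ and $H$ as in Proposition~\ref{prop:step} with $\norm z=1$ and $\norm x=\norm{x^+}=r$. If $\theta\ge\theta_c$, take $H=\beta I$ and $x=-rz$, which gives $x^+=-x$.

If $\theta<\theta_c$, let $s=qr/D$. By~\eqref{eq:r2}, the inequality $|s-r|\le1$ is equivalent to $(q-D)^2\le D(D-q^2)$, that is, to $D(2-q)\ge q$. It therefore holds by~\eqref{eq:cases}. As $r>1$, there are $x,z\in\R^2$ with $\norm x=r$, $\norm z=1$ and $\norm{x-z}=s$. Equations~\eqref{eq:r2} and~\eqref{eq:Ns} give $N=(1-t)r/D$. Take $H=m(I-qU)$, where the symmetric orthogonal matrix $U$ aligns $x-z$ with $(1-t)x+tz$. Then $\norm{x^+}=N+tqs=r(1-t+tq^2)/D=r$.

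Since $\norm x=\norm{x^+}$, there are orthonormal coordinates in which $x=(c,u)$ and $x^+=(c,-u)$. In these coordinates $H(x-z)=(0,2u/h)$. The isometry $(y_1,y_2)\mapsto y_1e+y_2v$ preserves condition (ii) of Lemma~\ref{lem:interp}, and that lemma provides $f_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) Let $w=1-\eta\rho\lambda_n/2\in(0,1)$ and $h=\eta/w=\theta/\beta$. Every admissible map splits as
\[
T(\bx)=w\big(\bx-h\bH(\bx-\bz)\big)+(1-w)\Big(I-\frac2{\lambda_n}L\Big)\bx .
\]
Let $\norm\bx\le R$. Proposition~\ref{prop:step} in $\R^{nd}$, with $b=\sqrt n$, gives $\norm{\bx-h\bH(\bx-\bz)}\le R$. Also $\norm{I-2L/\lambda_n}=1$, so $\norm{T(\bx)}\le R$. For general $\bx$, let $\bx'$ be its projection on $B(0,R)$. Then
\[
\norm{T(\bx)}\le\norm{T(\bx')}+\sigma\norm{\bx-\bx'}\le R+\sigma(\norm\bx-R)_+ .
\]

(ii) Identify $\R^{d-1}$ with $e^\perp$, and suppose that unit vectors $v_i\perp e$ satisfy $\sum_jL_{i,j}v_j=\lambda v_i$. Apply Proposition~\ref{prop:orbit} with $h=2\eta/(2-\eta\rho\lambda)$, and give agent $i$ the function $f_{(-1)^kv_i}$ at time $k$. If $x_i^k=ce+(-1)^kuv_i$ for all $i$, then
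\[
x_i^{k+1}=ce+(-1)^k\Big(1-\eta\rho\lambda-\frac{2\eta}h\Big)uv_i=ce+(-1)^{k+1}uv_i .
\]
This is a periodic trajectory of norm $\sqrt n\,r(h\beta)$. On an extremal network we can take $\lambda=\lambda_n$, and then $h\beta=\theta$. On any network we can take equal $v_i$ and $\lambda=0$, and then $h=\eta$. Both claims follow from~\eqref{eq:periodic} and (i).

Finally, let $\eta(\beta+\rho\lambda_n)\ge2$, and let $v\in\R^n$ be a unit eigenvector of $L$ for $\lambda_n$. Take $f_i^k(x)=\frac\beta2\norm{x+(-1)^kv_ie}^2$ and $\bx^0=0$. Then $x_i^k=(-1)^k\xi_kv_ie$, where $\xi_0=0$ and $\xi_{k+1}=(\eta(\beta+\rho\lambda_n)-1)\xi_k+\eta\beta$. Hence $\norm{\bx^k}\ge k\eta\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}

\begin{proof}
Here $\alpha\to0$, and implied constants depend only on the fixed data. The spectrum of $W$ lies in $(-1,1]$. Define
\[
K=(I+W)^{-1},\qquad M=\beta^{-1}I-\eta K=(\beta Q)^{-1}.
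\]
The matrices $Q-I$ and $M$ are positive definite and do not depend on $\alpha$.

\emph{Lower bound on $R_\infty$.} Fix a unit vector $e$, and let the unit vectors $z_i\perp e$ attain $\Gamma$. Put $\bg=-\frac\beta2Q\bz$ and $\bu=\eta K\bg$, so that $W\bu-\eta\bg=-\bu$. Let $s_i=g_i^\T(u_i-z_i)-\norm{g_i}^2/\beta$. The mean of these numbers is
\[
\bar s=\frac{-\bg^\T\bz-\bg^\T M\bg}n=\frac{\beta\Gamma}{4n}>0 .
\]
For a constant $C$ to be chosen, let $y=\sqrt{\bar s/\alpha-C}$ and $\gamma_i=(\bar s-s_i)/y$. The $\gamma_i$ sum to zero, so there is a unique $\xi\in\R^n$ with zero sum and $\rho L\xi=-\gamma$. Define
\[
x_i^\pm=(y+\xi_i)e\pm u_i,\qquad g_i^\pm=\gamma_ie\pm g_i,\qquad X_i^\pm=x_i^\pm\mp z_i .
\]
Then $W\bx^\pm-\eta\bg^\pm=\bx^\mp$. This is a periodic trajectory, for functions with minimizers $\pm z_i$, provided that $S(g_i^\pm,X_i^\pm)\ge0$. A sufficient condition is
\[
(g_i^\pm)^\T X_i^\pm-\norm{g_i^\pm}^2/\beta\ \ge\ \alpha\norm{X_i^\pm}^2 .
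\]
The left side equals $\bar s+\gamma_i\xi_i-\gamma_i^2/\beta$. The right side equals $\alpha\big((y+\xi_i)^2+\norm{u_i-z_i}^2\big)$. Both $\gamma$ and $\xi$ are $O(1/y)$. As long as $y^2\ge\bar s/(2\alpha)$, the two sides are thus $\bar s+O(\alpha)$ and $\bar s-C\alpha+O(\alpha)$, with constants independent of $C$. The condition therefore holds for a large fixed $C$ and all small $\alpha$. By~\eqref{eq:periodic}, $R_\infty^2\ge ny^2=\kappa\Gamma/4-nC$.

\emph{Upper bound on $\Rinv$.} Suppose that $\norm\bx^2\ge\kappa\Gamma/4$ and $\norm{T(\bx)}\ge\norm\bx$ for an admissible map~\eqref{eq:T}. We show that $\norm\bx^2\le\kappa\Gamma/4+C'$ for a constant $C'\ge0$. This suffices: admissible maps then send the sphere of squared radius $\kappa\Gamma/4+C'+1$ into the ball it bounds, and being affine they preserve that ball.

Let $\bg=\bH(\bx-\bz)$ and $\bp=\bx-\eta K\bg$. Then $T(\bx)=W\bp-\eta K\bg$, and so
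\[
\norm{T(\bx)}^2-\norm\bx^2=-\bp^\T(I-W^2)\bp-2\eta\,\bg^\T\bp .
\]
Writing $E=\bp^\T(I-W^2)\bp/(2\eta)\ge0$, we obtain
\begin{equation}\label{eq:A}
\bg^\T\bx+E\le\eta\,\bg^\T K\bg .
\end{equation}
Lemma~\ref{lem:interp} gives $g_i^\T(x_i-z_i)\ge\nu\norm{x_i-z_i}^2+\norm{g_i}^2/(\alpha+\beta)$. Summing over $i$ and using~\eqref{eq:A} yields
\begin{equation}\label{eq:B}
\nu\norm{\bx-\bz}^2+E\le-\bg^\T\bz-\bg^\T M\bg+\frac\alpha{\beta^2}\norm\bg^2 .
\end{equation}
The left side is nonnegative, $M$ is positive definite and $\norm\bz\le\sqrt n$. For small $\alpha$ it follows that $\bg=O(1)$, and then that $E=O(1)$ and $\bx=O(\alpha^{-1/2})$. The kernel of $I-W^2$ consists of the vectors with equal blocks. Hence $x_i=ye+O(1)$ for all $i$, for some unit vector $e$ and some $y\ge0$. Our two bounds on $\norm\bx$ show that $y$ is of exact order $\alpha^{-1/2}$.

Each $g_i^\T x_i$ is at least $g_i^\T z_i\ge-O(1)$, and their sum is at most $O(1)$ by~\eqref{eq:A}. Thus each is $O(1)$, which gives $g_i^\T e=O(\sqrt\alpha)$. Let $\zeta_i=z_i^\T e$, and let $g_i',z_i'$ be the projections of $g_i,z_i$ on $e^\perp$. Since $\bg^\T M\bg\ge\bg'^\T M\bg'$, maximizing over $\bg'$ gives
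\[
-\bg^\T\bz-\bg^\T M\bg\le\frac\beta4\,\bz'^\T Q\bz'+O(\sqrt\alpha)\norm\zeta .
\]
Over the product of the unit balls of $e^\perp$, the convex form $\bz'^\T(Q-I)\bz'$ is maximized at unit vectors, so it is at most $\Gamma-n$. Also $\norm{\bz'}^2\le n-\norm\zeta^2$. Therefore $\bz'^\T Q\bz'\le\Gamma-\norm\zeta^2$. Finally, $\nu|\bx^\T\bz|\le O(\sqrt\alpha)\norm\zeta+O(\alpha)$. Substituting in~\eqref{eq:B},
\[
\nu\norm\bx^2\le\frac{\beta\Gamma}4-\frac\beta4\norm\zeta^2+O(\sqrt\alpha)\norm\zeta+O(\alpha)\le\frac{\beta\Gamma}4+O(\alpha).
\]
Dividing by $\nu=\beta/(\kappa+1)$ proves the claim. The theorem follows from $R_\infty\le\Rinv$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agent}}

Part (i) combines a bound for one gradient step with the fact that averaging preserves balls. Nedi\'c and Olshevsky~\cite{NOl} use this idea to prove boundedness of the gradient-push iterates.

\begin{proof}
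(i) Suppose all states at time $k$ lie in $B(0,R)$. If $\eta_i^k=0$, then $x_i^{k+1}$ is an average of them. Otherwise it is a convex combination of the $x_j^k$, $j\ne i$, and of $x_i^k-h\nabla f_i^k(x_i^k)$, where $h=\eta_i^k/w_{i,i}^k\le\vartheta/\beta$. This last point is in $B(0,R)$ by Lemma~\ref{lem:interp} and Proposition~\ref{prop:step} with $b=R/r(h\beta)\ge1$.

(ii) Let $w=1-\eta\rho\Delta$, the smallest diagonal entry of $W$. The first condition reads $\eta\beta<2w$, so sufficiency follows from (i).

Conversely, suppose that $B(0,R)^n$ is invariant, and let agent $i$ have degree $\Delta$. Given $f_i$ and $x_i\in B(0,R)$, place all other agents at one point of norm $R$ aligned with $wx_i-\eta\nabla f_i(x_i)$. The next state of agent $i$ has norm $\norm{wx_i-\eta\nabla f_i(x_i)}+(1-w)R$. Hence
\[
\norm{wx_i-\eta\nabla f_i(x_i)}\le wR\qquad\text{for all }f_i\in\calF,\ x_i\in B(0,R).
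\]
The left side is not always zero, so $w>0$, and $B(0,R)$ is invariant under all gradient steps of size $h=\eta/w$. Taking $f_i(x)=\frac\beta2\norm{x+e}^2$ and $x_i=Re$ for a unit vector $e$ gives $h\beta(R+1)\le2R$. Thus $h\beta<2$, and these gradient steps are contractions. If we start at $0$ and alternate the functions $f_v$ and $f_{-v}$ of Proposition~\ref{prop:orbit}, the iterates approach the periodic orbit $ce\pm uv$. So $R\ge r(h\beta)$.

(iii) Choose an integer $b\ge2$ with $\Delta\big(1+2\sqrt b/(b+1)\big)\le\Lambda$. Take the rooted tree whose leaves are all at depth $J\ge1$ and whose other vertices have $b+1$ neighbors, with edge weights $\Delta/(b+1)$. It has $n\le3b^J$ vertices and largest degree $\Delta$. For a parent $i$ and its child $j$ we have $2|y_iy_j|\le y_i^2/\sqrt b+\sqrt b\,y_j^2$. Summing over the edges shows that the unweighted adjacency matrix has norm at most $2\sqrt b$. Hence $\lambda_n\le\Lambda$.

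Let $\ell(i)$ be the depth of $i$, let $f_i^k(x)=\frac\beta2\norm{x+(-1)^{k+\ell(i)}e}^2$, and put $\chi=\eta(\beta+2\rho\Delta)-1\ge1$. Neighbors have depths of opposite parity, so induction on $k$ gives
\[
x_i^k=(-1)^{k+\ell(i)}\xi_ke\quad\text{whenever }\ell(i)\le J-k,\qquad\text{with }\xi_0=0,\quad\xi_{k+1}=\chi\xi_k+\eta\beta .
\]
At time $J$ the root is at distance $\eta\beta(1+\chi+\dots+\chi^{J-1})$ from $0$. Since $J\ge\log_b(n/3)$, both claims follow, with $\gamma=\log_b\chi$.
\end{proof}

\section{Conclusion}

We have found the optimal stability radius of DGD, over all networks with given $n$ and $\lambda_n$, for every stable step size. For the usual step sizes, arbitrary changes of functions enlarge the region that already has to contain the minimizers by a factor below $\sqrt2$, however strong the interconnection. The worst case is an oscillation of period two along the top eigenspace of the Laplacian.

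For networks that are not extremal, we have determined only the leading term of the radius as $\kappa\to\infty$, and its value for finite $\kappa$ remains open. So do the best exponent $\gamma$ in Theorem~\ref{thm:agent}(iii) and the radius under a limit on the frequency of changes.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:change}]
\emph{Upper bound.} Both minimizers lie in $B(0,r_0)$, which gives the bound $2r_0$. For the other bound, define
\[
p(x)=x-\frac{\nabla f^-(x)}{(n-1)\nu}.
\]
By~\eqref{eq:radial}, $x^\T p(x)\le r_0^2$. Since $f^-$ is $(n-1)\alpha$-strongly convex and $\alpha\ge\nu$, we also have $(p(\xa)-p(\xb))^\T(\xa-\xb)\le0$. Therefore
\begin{equation}\label{eq:tri}
\norm{\xa-\xb}\le\norm{\xa-\xb-s\big(p(\xa)-p(\xb)\big)}\le\norm{\xa-s\,p(\xa)}+\norm{\xb-s\,p(\xb)} .
\end{equation}
Let $z$ minimize $\fa$, and put $X=\xa-z$ and $P=p(\xa)-z$. By optimality and Lemma~\ref{lem:interp}, $-\nabla f^-(\xa)=\nabla\fa(\xa)=HX$. Hence $P=\big(I+H/((n-1)\nu)\big)X$, and this matrix has spectrum in $[1,s^{-2}]$. For $\lambda$ in that interval,
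\[
(1-s\lambda)^2-(1-s)^2\lambda=(1-\lambda)(1-s^2\lambda)\le0 .
\]
With $\tau=\sqrt{X^\T P}$, diagonalizing the matrix gives
\[
\norm X\le\tau,\qquad\norm P\le\tau/s,\qquad\norm{X-sP}\le(1-s)\tau .
\]
Now $r_0^2\ge(X+z)^\T(P+z)\ge\tau^2-(1+1/s)\tau$, so $\tau\le r_0+1+1/s$. It follows that
\[
\norm{\xa-s\,p(\xa)}=\norm{X-sP+(1-s)z}\le(1-s)(r_0+2+1/s).
\]
The same holds for $\xb$, and~\eqref{eq:tri} gives the bound.

\emph{Lower bound.} As $d\ge4$, there are orthonormal vectors $e,e'$, and unit vectors $v_1,\dots,v_n$ orthogonal to both, with $\sum_iv_i=0$. Set
\[
c=\frac{(\kappa-1)^2}\kappa,\qquad\omega=\sqrt{\frac n{n+c}},\qquad y=r_0\sqrt\omega,\qquad\zeta=\frac{1+\omega}{2y}.
\]
From $c\le n(\kappa^2-1)$ we get $1/\kappa\le\omega\le1$, and hence $\zeta\le1$. Let
\[
z_i=\zeta e+\sqrt{1-\zeta^2}\,v_i,\qquad g_i=m(\mu ye-z_i).
\]
Since $\mu y^2=\omega$, identity~\eqref{eq:identity} gives $S(g_i,ye-z_i)=0$. By Lemma~\ref{lem:interp}, some $\alpha$-strongly convex, $\beta$-smooth quadratic on $(e')^\perp$ has minimizer $z_i$ and gradient $g_i$ at $ye$. Compose it with the projection on $(e')^\perp$ and add $\frac\alpha2(x^\T e')^2$. This defines $f_i\in\calF$ for $i=1,\dots,n$.

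For $u\ge0$, let $x^\pm=ye\pm ue'$ and $X^\pm=x^\pm-z_n$. Then $\nabla f_i(x^\pm)=g_i\pm\alpha ue'$ and $S(\nabla f_n(x^\pm),X^\pm)=0$. To make $\xa=x^+$ and $\xb=x^-$, we need $\fa$ and $\fb$ to have at these points the gradients
\[
-\nabla f^-(x^\pm)=\nabla f_n(x^\pm)+G^\pm,\qquad\text{where }G^\pm=n\Big(\frac{m(1-\omega)}{2y}\,e\mp\alpha ue'\Big).
\]
In general, $S(g+G,X)=S(g,X)+2G^\T(mX-g)-\norm G^2$. The components of $mX^\pm-\nabla f_n(x^\pm)$ along $e$ and $e'$ are $mq^2y$ and $\pm mqu$. Using $2mq=\alpha(\kappa-1)$ and $m^2\mu=\alpha^2\kappa$, we find
\begin{align*}
\frac{S(-\nabla f^-(x^\pm),X^\pm)}{n\alpha^2}
&=\frac\kappa4\Big(c(1-\omega)-\frac{n(1-\omega)^2}\omega\Big)-(n+\kappa-1)u^2\\
&=\frac\kappa4\big(\sqrt{n+c}-\sqrt n\big)^2-(n+\kappa-1)u^2 .
\end{align*}
Choose $u$ to make this zero. Lemma~\ref{lem:interp} then provides $\fa,\fb\in\calF$, both with minimizer $z_n$, and
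\[
\delta_{n,\kappa}\ge2u=\sqrt\kappa\,\frac{\sqrt{n+c}-\sqrt n}{\sqrt{n+\kappa-1}}\ge\frac c\kappa\,\Phi=\Big(1-\frac1\kappa\Big)^2\Phi .
\]
The second inequality holds because $c\le\kappa$ and $c\mapsto\sqrt{n+c}-\sqrt n$ is concave and vanishes at $0$.

\emph{Asymptotics.} If $n\le\sqrt\kappa$, then $\Phi\ge\sqrt\kappa(1-\kappa^{-1/4})$, while $2r_0=\sqrt\kappa(1+1/\kappa)$. If $n>\sqrt\kappa$, then $s^{-2}\le2(1+\sqrt\kappa)$, so $2(r_0+2+1/s)=\sqrt\kappa(1+O(\kappa^{-1/4}))$. Moreover, $s'=\sqrt{n/(n+\kappa)}$ satisfies $0\le s'-s\le\kappa^{-1/2}$, so
\[
\frac{1-s}{1-s'}=\Big(1+\frac1\kappa\Big)\frac{1+s'}{1+s}=1+O(\kappa^{-1/2}).
\]
In both cases the upper bound is at most $(1+O(\kappa^{-1/4}))\Phi$, with an absolute implied constant. Together with the lower bound, this completes the proof.
\end{proof}

\end{document}
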